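# Which Sparse Higher-Order Energy Functions are Graph-Representable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov and Zabih showed that a sum of terms in at most three binary variables can be represented by a graph cut exactly when it is regular (submodular). At higher orders regularity is not enough. An explicit criterion is known for functions of four variables, but the known general tests have size doubly exponential in the number of variables. We characterize the graph-representable binary energies of every order in terms of their neighborhood graph, and obtain three main results. First, if the cliques of the neighborhood graph have bounded size, then representability can be decided, and a representing graph found, in polynomial time. Second, the representable energies on a neighborhood graph can all be regrouped into representable clique terms if and only if any two maximal cliques share at most two variables. Third, on such neighborhood graphs we give explicit necessary and sufficient inequalities for fourth-order energies whose quartic monomials are maximal cliques. This class contains all third-order energies and all sums of terms on the $2\times2$ patches of an image.

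## 1 Introduction and summary of results

An energy function is graph-representable if, up to a constant, it is the cut cost of a graph after minimizing over auxiliary nodes. Such a function can be minimized by one maximum flow computation. Let $\mathcal F^k$ be the class of sums of terms in at most $k$ binary variables. Kolmogorov and Zabih [8] proved that a function in $\mathcal F^3$ is graph-representable if and only if it is regular. Constructions for $\mathcal F^2$ and $\mathcal F^3$ go back to [6] and [1]. The theorem is useful because it applies to a whole energy, with any number of variables, and supplies both an efficient test and a small graph.

Much less is known beyond $\mathcal F^3$. There are several sufficient conditions [11, 14, 15], and regularity itself is co-NP-complete to test in $\mathcal F^4$ [5]. Živný, Cohen and Jeavons [14] showed that some regular functions are not graph-representable, and characterized the representable functions of four variables. For $n$ variables, representability can be decided by a linear program of doubly exponential size [3]. Ramalingam, Russell, Ladický and Torr [10] reduced the auxiliary nodes to one for each monotone Boolean function of the $n$ variables, which is still doubly exponential. They also noted that the decomposition of an energy into small terms is open from order four on.

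Testing terms one at a time does not settle the question for a sum. A term that is not representable may be repaired by the terms around it, and an auxiliary node may serve many terms at once. In this paper we bound the reach of an auxiliary node, and determine on which neighborhood systems nodes never have to be shared between maximal cliques.

### 1.1 Summary of our results

Let $H$ be a graph on the variables, and let $\mathcal F(H)$ be the class of sums of terms on cliques of $H$. There is no separate restriction on the order of the terms.

- **Locality.** We characterize the graph-representable functions in $\mathcal F(H)$ for every $H$ (theorem 5.3). If cliques have at most $\omega$ vertices, each auxiliary node can be made to follow a function of fewer than $\omega4^\omega$ variables. For fixed $\omega$ this gives a polynomial-time test and construction. For bounded degree the graph has linear size (theorem 5.4).
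- **Regrouping.** Every representable function in $\mathcal F(H)$ is a sum of representable clique terms if and only if any two maximal cliques of $H$ share at most two vertices (theorem 5.5).
- **Order four.** For such $H$, and for functions in $\mathcal F^4\cap\mathcal F(H)$ whose quartic monomials are maximal cliques, we give explicit inequalities that are checked by one maximum flow (theorem 4.1). For $2\times2$ patches the check takes linear time.

The exponent in the general algorithm grows exponentially with $\omega$, and its constants are very large. The test for patches is practical.

Our results also show that no test on projections of bounded size decides representability in $\mathcal F^4$ (corollary 4.3). In particular, the four-variable inequalities of [14] are insufficient for six or more variables. The test for degree-four polynomials based on them [14, Corollary 3.15 of the arXiv version] therefore does not extend to an arbitrary number of variables.

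### 1.2 Organization

Section 2 reviews graph representations, and section 3 introduces neighborhood graphs. Section 4 states the result for $\mathcal F^4$ and applies it to image patches. Section 5 states the theorems for arbitrary order. Section 6 gives the graph construction and an example. The theorems are proved in section 7, and the appendix summarizes the resulting procedures.

## 2 Overview of graph representations

Let $V=\{1,\dots,n\}$. We identify $x\in\{0,1\}^n$ with the set $X=\{i:x_i=1\}$. We write $X+i$ and $X-i$ for adding and removing an element, and $E(i)$ for $E(\{i\})$. Every function has a unique expansion
$$E=\sum_{S\subseteq V}a_Sx_S,\qquad x_S=\prod_{i\in S}x_i,$$
and $\mathcal F^k$ consists of the functions of degree at most $k$. For $P=\{i,j\}$ and $X\subseteq V\setminus P$, put
$$\Delta_PE(X)=E(X+i+j)-E(X+i)-E(X+j)+E(X).$$
The function is *regular* if all these numbers are nonpositive. A *projection* is obtained by fixing some variables.

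Consider a directed graph with nonnegative edge weights $c$ and terminals $s,t$. A cut is a binary labeling $w$ of the nodes with $w_s=0$ and $w_t=1$. Its cost is $\sum_{(u,v)}c(u,v)(1-w_u)w_v$.

**Definition 2.1** *A function $E$ is* graph-representable *if there is such a graph, with $1,\dots,n$ among its nonterminal nodes, for which $E(x)$ equals a constant plus the minimum cost of a cut with $w_i=x_i$ for all $i\in V$.*

We use two published results, besides the standard feasibility theorems for flows [4].

**Theorem 2.2 ([8])** *Sums and projections of graph-representable functions are graph-representable. Every graph-representable function is regular. Every regular function in $\mathcal F^3$ is graph-representable.*

**Theorem 2.3 ([14], condition Sep)** *A regular function of four variables is graph-representable if and only if, for every ordering $i,j,k,l$ of its variables,*
$$a_{ij}+a_{kl}+a_{ijk}+a_{ijl}\le0. \tag{1}$$

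## 3 Energy functions on a neighborhood graph

A *neighborhood graph* is an undirected graph $H$ on $V$. The class $\mathcal F(H)$ consists of the functions with $a_S=0$ unless $S$ is a clique of $H$. The empty set counts as a clique.

If $E\in\mathcal F(H)$, the sets $X,U,U'$ are disjoint, and no edge joins $U$ to $U'$, then
$$E(X\cup U)+E(X\cup U')=E(X)+E(X\cup U\cup U'), \tag{2}$$
because no monomial meets both $U$ and $U'$.

**Definition 3.1** *A* pair *is an edge of $H$, and a* block *is a maximal clique. The graph $H$ is* thin *if any two distinct blocks share at most two vertices.*

A complete graph is thin. So is the 8-neighborhood graph of a rectangular image, whose blocks are the $2\times2$ patches.

Three facts about thin graphs follow from the definition. A clique with at least three vertices lies in a unique block. A vertex outside a block has at most two neighbors in it. For a pair $P$, the sets $B\setminus P$ over the blocks $B\supseteq P$ are disjoint, and no edge joins two of them.

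## 4 The class $\mathcal F^4$

The *margin* of a pair $P$ is
$$m(P)=-\max_X\Delta_PE(X).$$
Thus $E\in\mathcal F(H)$ is regular exactly when all margins are nonnegative.

Suppose that the pairs $P=\{i,j\}$ and $Q=\{k,l\}$ partition a block. Put
$$\gamma(P,Q)=\max\{0,\ a_{ijk},\ a_{ijl},\ a_{ijk}+a_{ijl}+a_{ijkl}\},$$
and define their *deficit* by
$$d(P,Q)=\max\bigl\{0,\ \max(a_{ijk}+a_{ijl},\,a_{ikl}+a_{jkl})-\gamma(P,Q)-\gamma(Q,P)\bigr\}.$$
For all other $P,Q$ let $d(P,Q)=0$.

**Theorem 4.1 ($\mathcal F^4$ theorem)** *Let $H$ be thin and let $E\in\mathcal F^4\cap\mathcal F(H)$. Suppose that every four-element set $S$ with $a_S\ne0$ is a block. Then $E$ is graph-representable if and only if*
$$\sum_{\{P,Q\}\subseteq\mathcal S}d(P,Q)\ \le\ \sum_{P\in\mathcal S}m(P)\qquad\text{for every set }\mathcal S\text{ of pairs}. \tag{3}$$
*These inequalities can be checked by one maximum flow computation.*

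When $\mathcal S$ is a single pair, (3) is regularity. If $H$ is complete and $E\in\mathcal F^3$, all deficits vanish and we recover the $\mathcal F^3$ theorem of [8]. If $H$ is complete and $n=4$, we recover theorem 2.3. Both special cases are used in the proof.

### 4.1 Example: energies on $2\times2$ patches

Let $E$ be a sum of arbitrary functions of the $2\times2$ patches of a binary image. A *ladder* is a sequence of distinct pairs $P_0,\dots,P_L$, with $L\ge0$, in which consecutive pairs partition a patch. The maximal ladders are formed by the vertical pairs across two adjacent rows, by the horizontal pairs across two adjacent columns, and by the two diagonals of a patch. They are disjoint, so every inequality (3) is a sum of inequalities for ladders.

**Corollary 4.2** *A sum of functions of $2\times2$ patches is graph-representable if and only if every ladder satisfies*
$$\sum_{t=1}^Ld(P_{t-1},P_t)\le\sum_{t=0}^Lm(P_t).$$

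Ladders of every length are needed.

**Corollary 4.3** *For every $L\ge1$ there is a regular sum of patch terms on a $2\times(L+1)$ image that is not graph-representable, but becomes graph-representable when any one variable is fixed to either value.*

Proof: For $P=\{i,j\}$ and $Q=\{k,l\}$, let
$$\theta_{P,Q}=-x_ix_j(1-x_k)(1-x_l)-(x_i+x_j)(x_k+x_l).$$
This function is regular, with $m(P)=m(Q)=0$ and $d(P,Q)=1$. Both $\theta_{P,Q}-x_P$ and $\theta_{P,Q}-x_Q$ satisfy (1). Let $P_0,\dots,P_L$ be the columns of the image, and put
$$E=\sum_{t=1}^L\theta_{P_{t-1},P_t}-\sum_{t=1}^{L-1}x_{P_t}.$$
Along this ladder the deficits sum to $L$ and the margins to $L-1$. So $E$ is not representable.

Now fix a variable in $P_t$. The patch terms containing it become regular functions of three variables. Group each remaining patch term with the term $-x_{P_u}$ of its column nearer to $P_t$. No term is used twice, and all the resulting summands are representable. ■

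## 5 Energy functions of arbitrary order

We describe auxiliary nodes by monotone Boolean functions, as in [10]. A *minterm* of a monotone function $h$ is a minimal set $C$ with $h(C)=1$. A *maxterm* is a minimal set $K$ with $h(V\setminus K)=0$. Functions are ordered pointwise.

A subset $\mathcal D$ of a family $\mathcal A$ is *lower* in $\mathcal A$ if $g\in\mathcal A$, $h\in\mathcal D$ and $g\le h$ imply $g\in\mathcal D$. *Upper* subsets are defined dually.

Give each nonconstant monotone function $h$ a real weight $\lambda_h$, and write $\lambda(\mathcal A)=\sum_{h\in\mathcal A}\lambda_h$. A family is *light* if all its lower subsets have weight at most zero. It is *heavy* if all its upper subsets have weight at least zero. Members of weight zero affect neither property.

**Definition 5.1** *The weights $\lambda$ are* admissible *if, for every $C\subseteq V$ with $|C|\ge2$, the family $\mathcal N_C$ of functions with minterm $C$ is light, and the family $\mathcal M_C$ of functions with maxterm $C$ is heavy.*

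**Definition 5.2** *A nonconstant monotone function $h$ is* local *for $H$ if*

- *(L1) every minterm of $h$ is a clique, and*
- *(L2) for every clique $C$ with $h(C)=0$, some clique disjoint from $C$ meets all minterms of $h$.*

Every variable $x_i$ is local. We can now state the main theorem.

**Theorem 5.3 (locality)** *Let $H$ be any graph. A function $E\in\mathcal F(H)$ is graph-representable if and only if*
$$E=\mathrm{const}+\sum_h\lambda_hh \tag{4}$$
*for admissible weights $\lambda$ supported on local functions. If the cliques of $H$ have at most $\omega$ vertices, then a local function depends on at most*
$$\rho(\omega)=(2\omega-1)\binom{2\omega-2}{\omega-1}$$
*variables, all within distance two of a single vertex of $H$.*

**Theorem 5.4 (recognition)** *Fix $\omega$. There is a polynomial-time algorithm that takes a graph $H$ with cliques of size at most $\omega$ and the rational coefficients of $E\in\mathcal F(H)$, and decides whether $E$ is graph-representable. If so, it returns a representing graph with $O(n^{\rho(\omega)})$ nodes. If the maximum degree of $H$ is bounded by a constant, the graph has $O(n)$ nodes and edges.*

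The last theorem says when the nodes can be confined to single blocks.

**Theorem 5.5 (regrouping)** *The following are equivalent for a graph $H$.*

1. *Every graph-representable $E\in\mathcal F(H)$ is a sum of graph-representable functions, each depending only on the variables of one block.*
2. *$H$ is thin.*

The blocks in this theorem may have any size, and may be arranged in cycles.

## 6 Example construction

Given admissible weights, we build a graph as follows.

- There is a node for each function of nonzero weight and for each variable $x_i$.
- If $\lambda_h>0$, there is an edge $(s,h)$ of weight $\lambda_h$. If $\lambda_h<0$, there is an edge $(h,t)$ of weight $-\lambda_h$.
- For nodes $g<h$, there is an edge $(h,g)$ of weight $1+\sum_f|\lambda_f|$.

**Theorem 6.1 (construction)** *For any admissible weights, this graph represents $\sum_h\lambda_hh$. For each $x$, the labeling $w_h=h(x)$ has minimum cost among the cuts that agree with $x$.*

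As an example, take
$$h=x_3\wedge(x_1\vee x_2)\wedge(x_1\vee x_4)\wedge(x_2\vee x_5)$$
and
$$E^*=(x_1\vee x_2)+(x_1\vee x_4)+(x_2\vee x_5)-h. \tag{5}$$
Among these four functions only $h$ has minterms of size at least two, and its weight is negative. Each maxterm of $h$ of size at least two is also the maxterm of a disjunction of weight $1$ above $h$. So the weights are admissible, and $E^*$ is represented with four auxiliary nodes.

Since
$$h=x_3\bigl(x_1x_2+(1-x_1)x_2x_4+x_1(1-x_2)x_5\bigr),$$
no monomial of $E^*$ contains both $x_4$ and $x_5$. Thus $E^*$ is a sum of terms on $\{1,2,3,4\}$ and $\{1,2,3,5\}$. The node $h$ serves both cliques, and section 7.5 shows that they cannot be separated.

## 7 Proofs

Section 7.1 proves the construction theorem. Sections 7.2 and 7.3 prove the locality and recognition theorems. Sections 7.4 and 7.5 prove the two directions of the regrouping theorem, and section 7.6 deduces the $\mathcal F^4$ theorem.

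We often use two elementary facts. A lower subset of a light family is light, and an upper subset of a heavy family is heavy. Also, a heavy family of total weight zero is light, by taking complements.

### 7.1 Proof of the construction theorem

In the next lemma, $h$ ranges over any set of nonconstant monotone functions that contains the variables and the support of $\lambda$.

**Lemma 7.1** *Let $\lambda$ be admissible and $X\subseteq V$. A lower subset of $\{h:h(X)=1\}$ that contains no variable has weight at most zero. An upper subset of $\{h:h(X)=0\}$ that contains no variable has weight at least zero.*

Proof: Let $\mathcal D$ be such a lower subset. List the subsets of $X$ in order of size, and assign each $h\in\mathcal D$ to the first $C$ with $h(C)=1$. This $C$ is a minterm of $h$. It is not a singleton $\{i\}$, since then $x_i\le h$ would put $x_i$ in $\mathcal D$.

Suppose $h$ is assigned to $C$, and $g\le h$ has minterm $C$. Then $g\in\mathcal D$, and $g$ vanishes on all earlier sets, so $g$ is assigned to $C$ too. Thus $\mathcal D$ is a disjoint union of lower subsets of light families $\mathcal N_C$.

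For the second statement, list the subsets of $V\setminus X$ in order of size, and assign $h$ to the first $K$ with $h(V\setminus K)=0$. The same argument gives a partition into upper subsets of heavy families $\mathcal M_K$. ■

In particular, for disjoint sets $X,U_1,\dots,U_q$ with $q\ge2$, the family
$$\mathcal O(X;U_1,\dots,U_q)=\{h:\ h(X)=0,\ h(X\cup U_1)=\dots=h(X\cup U_q)=1\} \tag{6}$$
is heavy. Indeed, it is upper in $\{h:h(X)=0\}$ and contains no variable.

To prove theorem 6.1, fix $X$ and let $T$ be the set of nodes with $h(X)=1$. The cut with sink side $T+t$ crosses none of the large edges, so an optimal cut crosses none either. The set $W$ of nonterminal nodes labeled $1$ in an optimal cut is therefore upper. Its cost is $\lambda(W)$ plus a constant independent of $X$.

The sets $T$ and $W$ contain the same variables. Lemma 7.1 applies to $T\setminus W$ and $W\setminus T$, and gives
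$$\lambda(W)-\lambda(T)=\lambda(W\setminus T)-\lambda(T\setminus W)\ge0.$$
So $T$ is optimal, and $\lambda(T)=\sum_h\lambda_hh(X)$. ■

### 7.2 Proof of the locality theorem

Sufficiency follows from theorem 6.1. For necessity, take any graph representing $E\in\mathcal F(H)$.

**Closure form.** We first use the standard passage between cuts and closure problems [9, 11]. For each edge $e=(u,v)$ between nonterminals, introduce a binary variable $w_e$, and note that
$$(1-w_u)w_v=\min\{w_v-w_e:\ w_e\le w_u,\ w_e\le w_v\}.$$
Edges at terminals contribute affine terms. Hence there are a finite set $\Omega\supseteq V$, real numbers $\ell_p$ for $p\in\Omega$, and constraints of the form $p\in W\Rightarrow q\in W$, such that
$$E(X)=\mathrm{const}+\min\{\ell(W):\ W\subseteq\Omega\text{ feasible},\ W\cap V=X\}.$$

Feasible sets are closed under union and intersection, and $\ell$ is additive. This gives the following familiar property of minimizers (compare [12]).

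> $(*)$ If $W,W'$ are optimal for $X,X'$, and $E(X)+E(X')=E(X\cap X')+E(X\cup X')$, then $W\cap W'$ and $W\cup W'$ are optimal for $X\cap X'$ and $X\cup X'$.

The equality holds whenever $X\subseteq X'$. So each $X$ has a largest optimal set $W^+(X)$, and this set grows with $X$.

**Choice of minimizers.** Define
$$\sigma(X)=\bigcup\{W^+(C):\ C\subseteq X\text{ is a clique}\}.$$
We show by induction that $\sigma(X)$ is optimal for $X$. If $X$ is a clique, then $\sigma(X)=W^+(X)$. Otherwise take nonadjacent $u,v\in X$. Then $\sigma(X)=\sigma(X-u)\cup\sigma(X-v)$, which is optimal by (2) and $(*)$.

For $p\in\Omega$, let $h_p(X)=1$ if $p\in\sigma(X)$, and $h_p(X)=0$ otherwise. This function is monotone, and its minterms are cliques. For $i\in V$ we have $h_i=x_i$.

To check (L2), let $C$ be a clique with $h_p(C)=0$, so that $p\notin W^+(C)$. Take a maximal $X\supseteq C$ with $p\notin W^+(X)$. If $u,v\notin X$ were nonadjacent, then $W^+(X+u)\cap W^+(X+v)$ would contain $p$ and be optimal for $X$, by (2) and $(*)$. This is impossible, so $K=V\setminus X$ is a clique. Since $\sigma(X)\subseteq W^+(X)$, we have $h_p(X)=0$. Thus $K$ meets every minterm, and each nonconstant $h_p$ is local.

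**Admissibility.** For nonconstant $h$, let $\lambda_h$ be the sum of the $\ell_p$ with $h_p=h$. Then (4) holds.

Let $|C|\ge2$ and let $\mathcal D$ be lower in $\mathcal N_C$. Remove from $\sigma(C)$ all $p$ with $h_p\in\mathcal D$. No element of $V$ is removed. To see that the set remains feasible, consider a constraint $p\in W\Rightarrow q\in W$ with $p\in\sigma(C)$ and $q$ removed. Then $h_p\le h_q$ and $h_p(C)=1$, so $C$ is a minterm of $h_p$, and $p$ is removed too. Optimality of $\sigma(C)$ now gives $\lambda(\mathcal D)\le0$.

Dually, if $\mathcal U$ is upper in $\mathcal M_C$, we can add to $\sigma(V\setminus C)$ all $p$ with $h_p\in\mathcal U$. This preserves feasibility and adds no element of $V$, so $\lambda(\mathcal U)\ge0$.

**Size of a local function.** We use the permutation method for set pairs [2, 7, 13]. Suppose a local function $h$ depends on $x_v$, and take a minterm $C_v\ni v$. Applying (L2) to $C_v-v$ gives a clique $K_v$ that meets all minterms and has $C_v\cap K_v=\{v\}$.

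Order $V$ uniformly at random. Let $A_v$ be the event that $v$ is last in $C_v$ and first in $K_v$. Its probability is
$$\frac{(|C_v|-1)!\,(|K_v|-1)!}{(|C_v|+|K_v|-1)!}\ \ge\ \frac1{\rho(\omega)}.$$
If $A_u$ and $A_v$ both occurred, with $u$ before $v$, then $C_u$ and $K_v$ would be disjoint. So these events are mutually exclusive, and there are at most $\rho(\omega)$ of them.

Finally, (L2) for the empty set gives a nonempty clique that meets every minterm. Since minterms are cliques, they all lie within distance two of any vertex of that clique. ■

### 7.3 Proof of the recognition theorem

Take as candidates all nonconstant monotone functions of at most $\rho(\omega)$ variables that lie within distance two of one vertex. There are $O(n^{\rho(\omega)})$ candidates, and they include all local functions. By theorems 5.3 and 6.1, $E$ is representable exactly when (4) has an admissible solution supported on the candidates.

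Comparing the coefficients of nonconstant monomials turns (4) into linear equations in $\lambda$. By the feasibility theorem for flows [4], a family $\mathcal A$ is light exactly when there are numbers $y_{hg}\ge0$, for $g<h$ in $\mathcal A$, such that
$$\sum_{g<h}y_{hg}-\sum_{g>h}y_{gh}\ge\lambda_h\qquad(h\in\mathcal A). \tag{7}$$
Heaviness is expressed in the same way, with the order and the signs of the weights reversed.

Each candidate has a bounded number of monomials, minterms and maxterms. We therefore obtain a linear program of polynomial size. A solution gives the graph through section 6.

If $H$ has bounded degree, each variable occurs in a bounded number of candidates. Two comparable nonconstant functions must share a variable. Hence both the program and the graph have size $O(n)$. ■

### 7.4 Regrouping on thin graphs

Let $H$ be thin and let $E\in\mathcal F(H)$ be representable. Fix admissible weights as in theorem 5.3. Throughout this section $g,h,h'$ range over local functions.

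For a block $B$, let $E|_B$ be the projection that sets all other variables to zero. The sum of these projections has the right monomials of degree at least three. However, it counts the coefficient $a_P\le0$ once for each block containing $P$. We will show that the excess can be removed from the projections while keeping them representable.

#### 7.4.1 Functions shared by two blocks

Let $P=\{i,j\}$ be a pair. For $S\subseteq P$ and distinct blocks $B,B'\supseteq P$,
$$h\bigl(S\cup(B\setminus P)\bigr)=h\bigl(S\cup(B'\setminus P)\bigr)=1\quad\Longrightarrow\quad h(S)=1. \tag{8}$$
Otherwise (L2) would give a clique meeting both $B\setminus P$ and $B'\setminus P$.

Let $Y_P$ be the union of the sets $B\setminus P$ over the blocks $B\supseteq P$. By (L1), $h(Y_P)=1$ exactly when $h(B\setminus P)=1$ for one of these blocks.

**Definition 7.2** *A function $h$ is* mixed *at $P=\{i,j\}$ if $h(i)=h(j)=0$ and there are distinct blocks $B,B'\supseteq P$ with $h(B-j)=h(B'-i)=1$. We call $B$ its $i$-block and $B'$ its $j$-block.*

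By (8), $B$ is the only block containing $P$ with $h(B-j)=1$, and $B'$ is the only one with $h(B'-i)=1$. It follows, using (8) again for the last equality, that
$$h(B-i)=h(B'-j)=h(Y_P)=0,\qquad h(P)=1. \tag{9}$$
If $h\le h'$ and $h'(i)=h'(j)=0$, then $h'$ is mixed at $P$ with the same two blocks.

Let $\mathcal X_P$ be the family of functions mixed at $P$. Its upper subsets of minimum weight are closed under union. Let $\mathcal W_P$ be the largest of them. This family has two properties.

- It is light, since removing a lower subset leaves an upper subset of $\mathcal X_P$.
- It contains every light upper subset $\mathcal Y$ of $\mathcal X_P$. Indeed, $\mathcal Y\setminus\mathcal W_P$ is lower in $\mathcal Y$, so $\lambda(\mathcal W_P\cup\mathcal Y)\le\lambda(\mathcal W_P)$.

Now fix a block $B$ and $i\in B$. Let $J_i^*(h)$ be the set of $j\in B-i$ such that $h$ is mixed at $\{i,j\}$ with $i$-block $B$.

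**Lemma 7.3** *If $J\subseteq B-i$ and $|J|\ge2$, then $\mathcal Y_J=\{h:J\subseteq J_i^*(h)\}$ is light.*

Proof: For $l\in B-i$, let $Z_l$ be the set of common neighbors of $i$ and $l$ outside $B$. Let $Z$ be the union of these sets. The only neighbors in $B$ of a vertex of $Z_l$ are $i$ and $l$, so the sets $Z_l$ are disjoint. By (L1),
$$l\in J_i^*(h)\iff h(i)=h(l)=0\ \text{ and }\ h(B-l)=h(Z_l+l)=1. \tag{10}$$

Choose distinct $j,k\in J$ and put $X=Z_k+j$. Let $X'\supseteq X$ be disjoint from $Z_j+k$, and write $\mathcal O(X')=\mathcal O(X';Z_j,\{k\})$, which is heavy by (6). No edge joins $Z_j$ to $k$. By (L1), the expression
$$h(X'\cup Z_j)+h(X'+k)-h(X')-h\bigl((X'\cup Z_j)+k\bigr)$$
is the indicator of $h\in\mathcal O(X')$. So $\lambda(\mathcal O(X'))=0$ by (2) and (4), and $\mathcal O(X')$ is also light.

The family $\{h\in\mathcal O(X):h(X')=0\}$ is lower in $\mathcal O(X)$ and upper in $\mathcal O(X')$, so its weight is zero. In a light family, the union of two lower subsets of weight zero again has weight zero: the weights of their union and intersection are nonpositive and sum to zero.

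Apply this to the sets $X'=X+i$ and $X'=(X\cup Z_l)+l$ for $l\in J\setminus\{j,k\}$. Let $\mathcal O'$ consist of the members of $\mathcal O(X)$ that equal $1$ on all these sets. Then $\mathcal O'$ has weight zero and is upper in $\mathcal O(X)$. Hence it is light. It now suffices to prove that
$$\mathcal Y_J=\{h\in\mathcal O':\ h(B-i)=h(Z+i)=0\}, \tag{11}$$
because the right side is lower in $\mathcal O'$.

Let $h\in\mathcal Y_J$. By (9), $h(B-i)=0$, and $\{i,l\}$ is a minterm for each $l\in J$. By (L2), some clique $K$ avoids $i$ and meets all minterms. It contains $J$, and since $|J|\ge2$, it avoids $Z$. Thus $h(Z+i)=0$. A clique in $X$ lies in $\{j\}$ or in $Z_k$, so $h(X)=0$. The other conditions for membership in $\mathcal O'$ follow from $h(\{i,j\})=1$ and from $h(Z_l+l)=1$ for $l\in J$.

Conversely, let $h$ belong to the right side of (11). It vanishes on every singleton of $B$. A minterm inside $(B-i)\cup Z$ must meet both $B-i$ and $Z$, so it contains some $l\in B-i$, meets $Z_l$, and lies in $Z_l+l$. The conditions defining $\mathcal O'$ therefore give $h(Z_l+l)=1$ for all $l\in J$.

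A clique inside $X+i$ lies in $\{i,j\}$ or in $Z_k+i$, so $h(\{i,j\})=1$. By (10), $J-j\subseteq J_i^*(h)$. In particular $h$ is mixed at $\{i,k\}$, and (9) gives $h(\{i,k\})=1$. Hence $h(B-j)=1$, and $j\in J_i^*(h)$ as well. ■

Put $J_i(h)=\{j\in J_i^*(h):h\in\mathcal W_{\{i,j\}}\}$. We say that $h$ has *type* $(i,J)$ in $B$ if $J=J_i(h)\ne\emptyset$. In that case $i$ is the only element of $B$ with $h(B-i)=0$, by (9). So a function has at most one type in $B$. Let $\mathcal T_{i,J}$ be the family of functions of type $(i,J)$.

**Lemma 7.4** *Every $\mathcal T_{i,J}$ is light. Moreover, $\mathcal T_{i,\{j\}}$ is lower in $\mathcal W_{\{i,j\}}$.*

Proof: If $g\le h$ and $J_i^*(h)\neq\emptyset$, then $J_i^*(g)\subseteq J_i^*(h)$, because $h$ vanishes on every singleton of $B$. Recall also that comparable members of $\mathcal X_{\{i,j\}}$ have the same $i$-block.

It follows that for $|J|\ge2$ and $j\in J$, the family $\mathcal Y_J$ is upper in $\mathcal X_{\{i,j\}}$. By lemma 7.3 it lies in $\mathcal W_{\{i,j\}}$. Thus $J_i(h)=J_i^*(h)$ whenever $|J_i^*(h)|\ge2$.

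For $|J|\ge2$ we get $\mathcal T_{i,J}=\{h:J_i^*(h)=J\}$, which is lower in $\mathcal Y_J$. For $J=\{j\}$ we get $\mathcal T_{i,J}=\{h\in\mathcal W_{\{i,j\}}:J_i^*(h)=\{j\}\}$, which is lower in $\mathcal W_{\{i,j\}}$. Both $\mathcal Y_J$ and $\mathcal W_{\{i,j\}}$ are light. ■

#### 7.4.2 A representation for one block

Keep $B$ fixed. Write $f_h=h|_B$ and $o_K=\bigvee_{k\in K}x_k$. If $h$ has type $(i,J)$, then by (9)
$$f_h=x_i\wedge(o_J\vee\alpha),$$
where $\alpha$ is a monotone function on $B\setminus(J+i)$ with $\alpha(\emptyset)=0$. In this case define
$$\varphi_h=f_h\vee o_J=o_J\vee(x_i\wedge\alpha).$$
Considering the two values of $x_i$ shows that
$$\varphi_h-o_{J+i}=f_h-x_i. \tag{12}$$
If $h$ has no type, let $\varphi_h=f_h$. We need two properties.

**(a)** Every minterm of $\varphi_h$ of size at least two is a minterm of $f_h$. The maxterms of $\varphi_h$ of size at least two are those of $f_h$, with the possible addition of $J+i$ when $h$ has type $(i,J)$. This is read off from the formulas above.

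**(b)** If $g\le h$, then $\varphi_g\le\varphi_h$, except possibly when $g$ has a type $(i,J)$ and $h(i)=1$. We always have $f_g\le f_h\le\varphi_h$. So suppose $g$ has type $(i,J)$, $h(i)=0$ and $j\in J$. Either $h(j)=1$, or $h$ is mixed at $\{i,j\}$ with the same blocks as $g$ and belongs to $\mathcal W_{\{i,j\}}$. In both cases $x_j\le\varphi_h$.

Define weights $\nu$ on the monotone functions of $B$ as follows. Place $\lambda_h$ on $\varphi_h$ for each $h$, and place $-\lambda(\mathcal T_{i,J})$ on $o_{J+i}$ for each type. Add weights placed on the same function, and discard the zero function. By (12), $\sum_f\nu_ff$ differs from $E|_B$ by an affine function.

**Lemma 7.5** *The weights $\nu$ are admissible. More precisely, let $C\subseteq B$ with $|C|\ge2$.*

1. *Let $\mathcal D$ be lower among the functions on $B$ with minterm $C$. Then $\mathcal D^*=\{h:\varphi_h\in\mathcal D\}$ is lower in $\mathcal N_C$, and $\nu(\mathcal D)=\lambda(\mathcal D^*)$.*
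2. *Let $\mathcal U$ be nonempty and upper among the functions on $B$ with maxterm $C$. Let $\mathcal O_C$ be the family of $h$ such that $C$ is a maxterm of $f_h$, and put*
$$\mathcal U^*=\{h\in\mathcal O_C:\varphi_h\in\mathcal U\},\qquad \mathcal V_i=\{h\in\mathcal T_{i,C-i}:\varphi_h\notin\mathcal U\}\quad(i\in C).$$
*Then $\mathcal U^*$ is upper in $\mathcal O_C$, each $\mathcal V_i$ is lower in $\mathcal T_{i,C-i}$, and*
$$\nu(\mathcal U)=\lambda(\mathcal U^*)-\sum_{i\in C}\lambda(\mathcal V_i).$$

Proof: In part 1, the formula holds because disjunctions have only singleton minterms. By (a), $\mathcal D^*\subseteq\mathcal N_C$. Let $g\in\mathcal N_C$, $h\in\mathcal D^*$ and $g\le h$. If $g$ has type $(i,J)$, then $i\in C$, and so $h(i)=0$. Thus (b) gives $f_g\le\varphi_g\le\varphi_h$ in every case. The two outer functions have minterm $C$, so $\varphi_g$ does too. Hence $g\in\mathcal D^*$.

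In part 2, $\mathcal U$ contains $o_C$, the largest function with maxterm $C$. The formula then follows from (a). Let $g\in\mathcal U^*$, $h\in\mathcal O_C$ and $g\le h$. If $g$ has type $(i,J)$, then $\{i\}$ is a maxterm of $f_g$, so $i\notin C$ and $h(i)=0$. Thus $\varphi_g\le\varphi_h$ in every case, and $h\in\mathcal U^*$ by (a).

Next, let $g\le h$ both have type $(i,C-i)$, with $\varphi_g\in\mathcal U$. Then $\varphi_g\le\varphi_h\le o_C$, so $\varphi_h\in\mathcal U$. Therefore $\mathcal V_i$ is lower.

Finally, $\mathcal N_C$ is light, $\mathcal O_C$ is heavy by (6) with $X=B\setminus C$, and $\mathcal T_{i,C-i}$ is light by lemma 7.4. Hence $\nu(\mathcal D)\le0\le\nu(\mathcal U)$. ■

For a pair $P=\{i,j\}\subseteq B$, define
$$s_B(P)=\min_{\mathcal D}\bigl(-\nu(\mathcal D)\bigr),\qquad s'_B(P)=\min_{\mathcal U}\nu(\mathcal U),$$
where $\mathcal D$ and $\mathcal U$ range over the nonempty families in lemma 7.5 with $C=P$.

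Increase the weight of $x_i\wedge x_j$ by $s_B(P)$, and decrease the weight of $x_i\vee x_j$ by $s'_B(P)$. The two admissibility conditions for $P$ still hold. These two functions occur in no other condition, so the change can be made for all pairs at once. Since $x_i\vee x_j=x_i+x_j-x_P$, theorem 6.1 shows that
$$E_B=E|_B+\sum_{P\subseteq B}\bigl(s_B(P)+s'_B(P)\bigr)x_P \tag{13}$$
is graph-representable.

#### 7.4.3 Adding the blocks

**Lemma 7.6** *If the pair $P=\{i,j\}$ lies in $r$ blocks, then*
$$\sum_{B\supseteq P}\bigl(s_B(P)+s'_B(P)\bigr)\ge-(r-1)a_P.$$

Proof: Write $Y=Y_P$, $\mathcal W=\mathcal W_P$ and $\mathcal N=\mathcal N_P$. Put
$$\mathcal A=\{h:h(i)=h(j)=1\},\qquad\mathcal A_0=\{h\in\mathcal A:h(Y)=0\}.$$
Evaluating (4) on the subsets of $P$ gives $-a_P=\lambda(\mathcal A)-\lambda(\mathcal N)$.

For each block $B\supseteq P$, choose families attaining the two minima. Denote the corresponding families of lemma 7.5 by $\mathcal D_B^*$, $\mathcal U_B^*$, $\mathcal V_{B,i}$ and $\mathcal V_{B,j}$. All sums below are over these $r$ blocks.

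*The sum of the $s_B$.* If $h\in\mathcal N$ and $h(B-i)=h(B-j)=0$, then $h$ has no type in $B$ and $\varphi_h=x_i\wedge x_j$. So $h\in\mathcal D_B^*$. By (8), a function therefore lies in at most two of the families $\mathcal N\setminus\mathcal D_B^*$, and lies in two only if it is mixed at $P$.

These families are upper in $\mathcal N$. Their union has weight at least $\lambda(\mathcal N)$, because $\mathcal N$ is light. The functions lying in two of them form an upper subset of $\mathcal X_P$, whose weight is at least $\lambda(\mathcal W)$. Hence
$$\sum_Bs_B(P)=-r\lambda(\mathcal N)+\sum_B\lambda(\mathcal N\setminus\mathcal D_B^*)\ \ge\ -(r-1)\lambda(\mathcal N)+\lambda(\mathcal W). \tag{14}$$

*The sum of the $s'_B$.* A function $h\in\mathcal A$ lies in $\mathcal U_B^*$ exactly when $h(B\setminus P)=0$, since then $\varphi_h=x_i\vee x_j$. By (8), this holds for all $r$ blocks if $h\in\mathcal A_0$, and for exactly $r-1$ blocks otherwise.

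Let $\mathcal V_i$ now denote the union of the $\mathcal V_{B,i}$. This union is disjoint because the $i$-block is unique, and it is lower in $\mathcal W$ by lemmas 7.4 and 7.5. Define $\mathcal V_j$ in the same way. Then
$$\sum_Bs'_B(P)=(r-1)\lambda(\mathcal A)+\lambda(\mathcal A_0)+\sum_B\lambda(\mathcal U_B^*\setminus\mathcal A)-\lambda(\mathcal V_i)-\lambda(\mathcal V_j). \tag{15}$$

*Combining the sums.* Put $\mathcal W'=\mathcal W\setminus(\mathcal V_i\cup\mathcal V_j)$. Since $\mathcal W$ is light,
$$\lambda(\mathcal W)-\lambda(\mathcal V_i)-\lambda(\mathcal V_j)=\lambda(\mathcal W')-\lambda(\mathcal V_i\cap\mathcal V_j)\ge\lambda(\mathcal W').$$
By (14) and (15), it remains to prove that
$$\lambda(\mathcal A_0)+\sum_B\lambda(\mathcal U_B^*\setminus\mathcal A)+\lambda(\mathcal W')\ge0. \tag{16}$$
We show that the families in (16) are disjoint, and that their union $\mathcal R$ is upper in the heavy family $\mathcal O(Y;\{i\},\{j\})$.

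Let $h\in\mathcal U_B^*\setminus\mathcal A$, say with $h(i)=0$. We have $h(B\setminus P)=0$ and $h(B-i)=h(B-j)=1$. By (8), $h(B'-j)=0$ for every other block $B'\supseteq P$. So $h$ lies in no other $\mathcal U_{B'}^*$, and $h(Y)=0$. By (9), $h$ is not mixed at $P$. This proves disjointness. Together with (9) for the members of $\mathcal W'$, it also proves $\mathcal R\subseteq\mathcal O(Y;\{i\},\{j\})$.

Now let $h\in\mathcal R$, $h\le h'$ and $h'(Y)=0$. If $h'\in\mathcal A$, then $h'\in\mathcal A_0$, so assume $h'\notin\mathcal A$. Then $h\notin\mathcal A_0$. If $h\in\mathcal U_B^*$, then $h'\in\mathcal U_B^*$ by lemma 7.5. If $h\in\mathcal W'$ and $h'(i)=h'(j)=0$, then $h'\in\mathcal W'$, since $\mathcal W'$ is upper in $\mathcal X_P$.

Up to symmetry, the remaining case is $h\in\mathcal W'$, $h'(i)=0$ and $h'(j)=1$. Work in the $i$-block $B$ of $h$, where $h$ has a type $(i,J)$ with $j\in J$. The pair $P$ is a maxterm of $f_{h'}$, and hence of $\varphi_{h'}$ by (a). By (b), $o_J\le\varphi_h\le\varphi_{h'}$. Since $\varphi_{h'}(B\setminus P)=0$, this forces $J=\{j\}$. As $h\notin\mathcal V_{B,i}$, the function $\varphi_h$ lies in the upper family chosen for $B$. So does $\varphi_{h'}$, and therefore $h'\in\mathcal U_B^*$. This proves (16). ■

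To finish, consider $E-\sum_BE_B$, with $E_B$ as in (13) and the sum over all blocks. It has degree at most two, because a clique of size at least three lies in exactly one block. The coefficient of a pair $P$ is
$$-(r-1)a_P-\sum_{B\supseteq P}\bigl(s_B(P)+s'_B(P)\bigr),$$
which is nonpositive by lemma 7.6. Each monomial of this difference is thus a representable function inside a block. Hence $E$ is a sum of representable functions on blocks. ■

### 7.5 Failure of regrouping on other graphs

Suppose two blocks share three vertices, which we call $1,2,3$. Their union is not a clique, so it contains two nonadjacent vertices $4,5$, one in each block. The function $E^*$ of (5) is representable and belongs to $\mathcal F(H)$.

Suppose it were a sum of representable functions on blocks. Set all other variables to zero. No block contains both $4$ and $5$, so
$$E^*=F(x_1,x_2,x_3,x_4)+G(x_1,x_2,x_3,x_5)$$
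with $F$ and $G$ regular. Direct calculation gives
$$-\Delta_{13}E^*=x_2(1-x_4)+(1-x_2)x_5,\qquad-\Delta_{23}E^*=(1-x_1)x_4+x_1(1-x_5).$$

The first expression vanishes when $x_2=x_5=0$ and when $x_2=x_4=1$. By regularity, $\Delta_{13}F$ and $\Delta_{13}G$ both vanish there. So $\Delta_{13}F=0$ whenever $x_2=0$, and $\Delta_{13}G=0$ whenever $x_2=1$. It follows that $-\Delta_{13}F=x_2(1-x_4)$.

The same argument for the second expression gives $-\Delta_{23}F=(1-x_1)x_4$. The coefficient of $x_1x_2x_3$ in $F$ is $-1$ by the first identity and $0$ by the second. This contradiction completes the proof of theorem 5.5. ■

### 7.6 Proof of the $\mathcal F^4$ theorem

By theorems 5.5 and 2.2, $E$ is representable exactly when $E=\sum_BF_B$ with each $F_B$ a representable function on the block $B$. Affine terms can be distributed arbitrarily. The part of $F_B$ of degree at least three is forced: it is the sum $R_B$ of the monomials of $E$ of degree at least three inside $B$.

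For a pair $P\subseteq B$, put $\gamma_B(P)=\max_X\Delta_PR_B(X)$. Write the coefficient of $x_P$ in $F_B$ as
$$-\gamma_B(P)-t_B(P). \tag{17}$$
The functions $\Delta_PR_B$ for different blocks depend on disjoint sets of variables. Hence $m(P)=-a_P-\sum_{B\supseteq P}\gamma_B(P)$. The coefficients (17) therefore add up to $a_P$ exactly when
$$\sum_{B\supseteq P}t_B(P)=m(P). \tag{18}$$

The function $F_B$ is regular exactly when all $t_B(P)\ge0$. If $|B|\ne4$, then $F_B\in\mathcal F^3$ by hypothesis, and regularity suffices. If $|B|=4$, then $\gamma_B(P)=\gamma(P,B\setminus P)$, and theorem 2.3 adds precisely the conditions
$$t_B(P)+t_B(Q)\ge d(P,Q) \tag{19}$$
for the three partitions of $B$ into pairs $P,Q$.

Increasing any $t_B(P)$ preserves these conditions, so we may replace equality in (18) by $\le$. What remains is a transportation problem. Each pair $P$ has supply $m(P)$, and each partition $\{P,Q\}$ has demand $d(P,Q)$, to be met from $P$ and $Q$. By the supply-demand theorem [4], it is feasible exactly when all supplies are nonnegative and no set of demands exceeds the total supply available to it. These are the inequalities (3). After checking the signs of the margins, one maximum flow decides feasibility and finds the numbers $t_B(P)$. ■

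## Appendix: Summary of graph constructions

### Energies on $2\times2$ patches

Compute the margins and deficits. Along each maximal ladder, compute
$$b_0=m(P_0),\qquad b_t=m(P_t)+\min\{0,\ b_{t-1}-d(P_{t-1},P_t)\}.$$
The number $b_t$ is the least slack among the inequalities for the ladders $P_u,\dots,P_t$ with $u\le t$. So the energy is representable exactly when all $b_t\ge0$. This takes $O(n)$ arithmetic operations.

If the test succeeds, solve (18) and (19), and form the patch terms with the coefficients (17). Represent each by a four-variable construction from [10] or [14], and add the graphs.

### Neighborhood graphs with cliques of bounded size

List the candidates of section 7.3. Solve the linear program consisting of (4), the conditions (7) for each minterm of size at least two, and the reversed conditions for each maxterm of size at least two. If it is infeasible, no graph represents the energy. Otherwise build the graph of section 6.

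## References

[1] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12:1–11, 1985.

[2] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452, 1965.

[3] D. A. Cohen, M. C. Cooper, and P. G. Jeavons. An algebraic characterisation of complexity for valued constraints. In *Principles and Practice of Constraint Programming*, 2006.

[4] L. Ford and D. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[5] G. Gallo and B. Simeone. On the supermodular knapsack problem. *Mathematical Programming*, 45:295–309, 1989.

[6] P. L. Ivănescu (Hammer). Some network flow problems solved with pseudo-Boolean programming. *Operations Research*, 13:388–399, 1965.

[7] G. O. H. Katona. Solution of a problem of A. Ehrenfeucht and J. Mycielski. *Journal of Combinatorial Theory, Series A*, 17:265–266, 1974.

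[8] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26(2):147–159, 2004.

[9] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272, 1976.

[10] S. Ramalingam, C. Russell, L. Ladický, and P. H. S. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. *Discrete Applied Mathematics*, 220:1–19, 2017. arXiv:1109.2304.

[11] J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17:200–207, 1970.

[12] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

[13] Zs. Tuza. Critical hypergraphs and intersecting set-pair systems. *Journal of Combinatorial Theory, Series B*, 39:134–145, 1985.

[14] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15):3347–3358, 2009. arXiv:0811.1885.

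[15] S. Živný and P. G. Jeavons. Classes of submodular constraints expressible by graph cuts. *Constraints*, 15:430–452, 2010.
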